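# On the possible rates of convergence of SQP-type methods to critical multipliers

Claude

*Autonomous unpublished manuscript*

**Abstract** Convergence of Newton-type methods to a noncritical Lagrange multiplier is known to imply a superlinear primal rate. For critical multipliers, the existing attraction theorems give the linear ratio 1/2, under regularity assumptions and for suitable starting points. We determine which rates are possible for equality-constrained problems when some multiplier satisfies the second-order sufficient condition and full steps are taken. Along any convergent primal-dual sequence of sequential quadratic programming (SQP), the primal rate is either superlinear or no better than linear with ratio 1/2. The same holds for linearly constrained Lagrangian methods with bounded penalty parameters, and for quasi-Newton SQP under a Dennis–Moré condition. For SQP, this is the only restriction on the ratio. With two variables and one fixed quadratic constraint, every ratio in (1/2, 1) occurs for some polynomial objective, and convergence can be arbitrarily slow for smooth objectives. This happens from open sets of starting points, and also for stabilized SQP with any stabilization parameters below a prescribed bound. Finally, we give a polynomial problem for which SQP converges to a critical multiplier from almost every starting point, with primal error of exact order $k^{-6}$.

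**Keywords** Degenerate constraints · Critical multipliers · Second-order sufficiency · SQP · Stabilized SQP · Sublinear convergence

**Mathematics Subject Classification** 90C30 · 90C55 · 65K05

## 1 Introduction

This paper concerns the equality-constrained problem

$$
\text{minimize } f(x)\quad\text{subject to } F(x)=0, \tag{1}
$$

with $f:\mathbf R^n\to\mathbf R$ and $F:\mathbf R^n\to\mathbf R^l$ twice continuously differentiable. Let $L(x,\lambda)=f(x)+\langle\lambda,F(x)\rangle$, and let $\bar x$ be a feasible point whose set of multipliers

$$
\Lambda(\bar x)=\{\lambda\in\mathbf R^l\mid f'(\bar x)+(F'(\bar x))^{\rm T}\lambda=0\}
$$

is nonempty. No constraint qualification is imposed. Denote by $\Pi$ the orthogonal projector onto $\ker F'(\bar x)$, and set

$$
H(\lambda)=\frac{\partial^2L}{\partial x^2}(\bar x,\lambda),\qquad K(\lambda)=\{\xi\in\ker F'(\bar x)\mid \Pi H(\lambda)\xi=0\}.
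$$

**Definition 1** ([8,9]) A multiplier $\bar\lambda\in\Lambda(\bar x)$ is *critical* if $K(\bar\lambda)\ne\{0\}$, and *noncritical* if $K(\bar\lambda)=\{0\}$.

The second-order sufficient condition (SOSC) for $\hat\lambda\in\Lambda(\bar x)$ is

$$
\langle H(\hat\lambda)\xi,\xi\rangle>0\quad\forall\,\xi\in\ker F'(\bar x)\setminus\{0\}. \tag{2}
$$

Such a multiplier is noncritical, but other elements of $\Lambda(\bar x)$ can be critical, and they tend to attract the dual iterates; see the survey [11].

Izmailov and Solodov [9] studied this attraction for linearly constrained Lagrangian (LCL) methods, quasi-Newton SQP, and stabilized SQP (sSQP). For the first two, they proved that a noncritical dual limit forces superlinear primal convergence; see also [3]. Their experiments show slow convergence when the limit is critical, but their theorems give no rate in that case.

Rates were obtained later. Izmailov and Uskov [12] proved local linear convergence to certain critical multipliers of purely quadratic problems. Izmailov, Kurennoy and Solodov [7], extending the work of Griewank [4], proved convergence with ratio 1/2 for a class of perturbed Newton methods. Their result requires 2-regularity and a starting point in a certain starlike domain. For singular equations in general, other ratios have long been known [2,5]. Near noncritical multipliers, sSQP converges superlinearly in the primal-dual sense [10], although its primal rate need not be Q-superlinear [16].

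These results leave open how fast, and how slowly, an arbitrary trajectory can approach a critical multiplier when (2) holds for another multiplier. Dual convergence is essential to this question. For example, SQP for minimizing $x^2$ subject to $x^p=0$, $p\ge3$, has primal ratio $1-1/p$, but its dual sequence does not converge.

We show that for convergent primal-dual SQP trajectories, under (2) for some multiplier, the set of possible values of $\limsup_k\|x^k-\bar x\|^{1/k}$ is exactly

$$
\{0\}\cup[1/2,1].
$$

The gap is also present for the LCL and quasi-Newton methods of [9]. At the other end, convergence can be slower than any prescribed sequence, even with dual stabilization. To our knowledge, both the gap and the slow examples are new. The examples are necessarily nongeneric, and all our statements concern full steps.

Section 2 recalls the methods. Section 3 proves the lower bound 1/2. Section 4 realizes all larger ratios, and arbitrarily slow convergence, for SQP and sSQP. Section 5 gives a polynomial problem with sublinear convergence from almost every starting point.

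In Sect. 5 we shall need the following special case of the discrete Levinson theorem of Benzaid and Lutz [1].

**Theorem 1** *Let $\alpha_k\to\alpha$ and $\beta_k\to\beta$ be sequences of nonzero reals with $|\alpha|>|\beta|>0$. Let the $2\times2$ matrices $B_k$, $k\ge k_0$, be nonsingular, with $\sum_k\|B_k-\operatorname{diag}(\alpha_k,\beta_k)\|<\infty$. Then the recursion $\zeta^{k+1}=B_k\zeta^k$ has a basis of solutions of the form*

$$
\big((1,0)+o(1)\big)\prod_{j=k_0}^{k-1}\alpha_j,\qquad \big((0,1)+o(1)\big)\prod_{j=k_0}^{k-1}\beta_j .
$$

## 2 Inexact SQP framework

Following [9], we write $(x^{k+1},\lambda^{k+1})=(x^k+\xi^k,\lambda^k+\eta^k)$, where

$$
\frac{\partial L}{\partial x}(x^k,\lambda^k)+\frac{\partial^2L}{\partial x^2}(x^k,\lambda^k)\xi^k+(F'(x^k))^{\rm T}\eta^k+\theta^k=0, \tag{3}
$$

$$
F(x^k)+F'(x^k)\xi^k+\omega^k=0. \tag{4}
$$

Basic SQP has $\theta^k=0$ and $\omega^k=0$. For a trajectory converging to $(\bar x,\bar\lambda)$, the lower bound will require that

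$$
\omega^k=0,\qquad \Pi\theta^k=o(\|\xi^k\|+\|x^k-\bar x\|). \tag{5}
$$

### 2.1 Linearly constrained Lagrangian methods

In these methods [13,14], $x^{k+1}$ and $\eta^k$ are a stationary point and a multiplier of

$$
\text{minimize } L(x,\lambda^k)+\frac{c_k}{2}\|F(x)\|^2\quad\text{subject to } F(x^k)+F'(x^k)(x-x^k)=0.
$$

Thus $\omega^k=0$, and

$$
\theta^k=\frac{\partial L}{\partial x}(x^{k+1},\lambda^k)-\frac{\partial L}{\partial x}(x^k,\lambda^k)-\frac{\partial^2L}{\partial x^2}(x^k,\lambda^k)\xi^k+c_k(F'(x^{k+1}))^{\rm T}F(x^{k+1}).
$$

Along a convergent trajectory, (4) gives $F(x^{k+1})=o(\|\xi^k\|)$. Hence (5) holds if $\{c_k\}$ is bounded.

### 2.2 Quasi-Newton SQP

Replacing the Hessian by a matrix $H_k$ gives $\omega^k=0$ and $\theta^k=(H_k-\frac{\partial^2L}{\partial x^2}(x^k,\lambda^k))\xi^k$. Then (5) follows from the Dennis–Moré condition used in [9], namely $\Pi(H_k-H(\bar\lambda))\xi^k=o(\|\xi^k\|)$.

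### 2.3 Stabilized SQP

This method [15] has $\theta^k=0$ and $\omega^k=-\sigma_k\eta^k$. We allow any $\sigma_k\ge0$, so that basic SQP is included. Condition (5) generally fails when $\sigma_k>0$.

## 3 A lower bound for inexact SQP

The idea is that the difference of two multipliers selects a combination of the constraints whose gradient vanishes at $\bar x$. If one multiplier is the dual limit and the other satisfies SOSC, the Hessian of this combination is definite on $K(\bar\lambda)$. Its linearization then limits the progress of each step.

**Theorem 2** *Let a sequence satisfying (3)–(5) converge to $(\bar x,\bar\lambda)$ with $\bar\lambda\in\Lambda(\bar x)$, and let (2) hold for some $\hat\lambda\in\Lambda(\bar x)$. Let $\langle\cdot,\cdot\rangle_*$ be any inner product on $\mathbf R^n$ that agrees with $\langle H(\hat\lambda)\cdot,\cdot\rangle$ on $K(\bar\lambda)$. Then one of the following holds:*

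(a) $x^{k+1}-\bar x=o(\|x^k-\bar x\|)$.

(b) *The multiplier $\bar\lambda$ is critical, $x^k\ne\bar x$ for all large $k$, and*

$$
\liminf_{k\to\infty}\frac{\|x^{k+1}-\bar x\|_*}{\|x^k-\bar x\|_*}\ge\frac12 .
$$

*In case (b), $\liminf_k\|x^k-\bar x\|^{1/k}\ge1/2$ in every norm.*

*Proof* Assume that $\bar x=0$, and set $K=K(\bar\lambda)$ and $d_k=\|x^k\|+\|x^{k+1}\|$. By (4), $F'(0)x^{k+1}=o(d_k)$. Equation (3) can be written as

$$
\frac{\partial L}{\partial x}(x^k,\lambda^{k+1})+\frac{\partial^2L}{\partial x^2}(x^k,\lambda^k)\xi^k+\theta^k=0.
$$

Expand the first term at $x=0$ and apply $\Pi$, which annihilates $\frac{\partial L}{\partial x}(0,\lambda^{k+1})=(F'(0))^{\rm T}(\lambda^{k+1}-\bar\lambda)$. By (5), we obtain $\Pi H(\bar\lambda)x^{k+1}=o(d_k)$. The linear map $\xi\mapsto(F'(0)\xi,\Pi H(\bar\lambda)\xi)$ has kernel $K$, so

$$
\operatorname{dist}(x^{k+1},K)=o(d_k). \tag{6}
$$

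For $K=\{0\}$, this is the superlinear estimate of [9].

For $\nu\in\ker(F'(0))^{\rm T}$, set $S_\nu=\sum_i\nu_iF_i''(0)$. The function $\langle\nu,F(\cdot)\rangle$ and its gradient vanish at $0$. Multiplying (4) by $\nu$ therefore gives

$$
\langle S_\nu x^k,\,x^{k+1}-\tfrac12x^k\rangle=o(\|x^k\|d_k), \tag{7}
$$

uniformly for bounded $\nu$.

Take $\nu=\hat\lambda-\bar\lambda$, so that $S_\nu=H(\hat\lambda)-H(\bar\lambda)$. The bilinear form of $H(\bar\lambda)$ vanishes on $K$, so that of $S_\nu$ agrees there with $\langle\cdot,\cdot\rangle_*$. Hence there exist $\gamma>0$ and $\delta\in(0,1)$ such that $\langle S_\nu x,x\rangle\ge\gamma\|x\|^2$ on the cone

$$
\mathcal C=\{x\ne0\mid\operatorname{dist}(x,K)\le\delta\|x\|\}.
$$

By (7), there is $c_0>0$ such that, for large $k$,

$$
x^k\in\mathcal C\ \Longrightarrow\ \|x^{k+1}\|>c_0\|x^k\|.
$$

By (6), for each fixed $c>0$ and large $k$,

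$$
\|x^{k+1}\|>c\|x^k\|\ \Longrightarrow\ x^{k+1}\in\mathcal C .
$$

Suppose that (a) fails. Then the last premise holds infinitely often for some $c\in(0,c_0]$. The two implications show by induction that $x^k\in\mathcal C$ and $\|x^{k+1}\|>c_0\|x^k\|$ for all large $k$. In particular, $K\ne\{0\}$ and $d_k=O(\|x^{k+1}\|)$, so (6) yields

$$
\operatorname{dist}(x^k,K)=o(\|x^k\|). \tag{8}
$$

Now (7) becomes

$$
\langle x^k,x^{k+1}\rangle_*=\tfrac12\|x^k\|_*^2+o(\|x^k\|\|x^{k+1}\|), \tag{9}
$$

and the Cauchy–Schwarz inequality gives (b). □

By (9), a limiting ratio $\rho$ requires the angle between consecutive errors to tend to $\arccos(1/(2\rho))$. Thus ratios above 1/2 require the error to keep turning. The next statement gives a condition that excludes turning.

**Proposition 1** *Let a sequence satisfying (3)–(5) converge to $(\bar x,\bar\lambda)$ with $\bar\lambda\in\Lambda(\bar x)$. Suppose that every symmetric bilinear form on $K(\bar\lambda)$ is the restriction of $\sum_i\nu_iF_i''(\bar x)$ for some $\nu\in\ker(F'(\bar x))^{\rm T}$. Then either assertion (a) of Theorem 2 holds, or*

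$$
x^{k+1}-\bar x=\tfrac12(x^k-\bar x)+o(\|x^k-\bar x\|).
$$

*Proof* Keep the notation above, and suppose that (a) fails. The proof of (8) used only the existence of some $S_\nu$ positive definite on $K$, so (8) holds. Let $u^k$ be the orthogonal projection of $x^k$ onto $K$, and set $w^k=u^{k+1}-u^k/2$.

Choose a symmetric orthogonal operator $Q_k$ on $K$ with $\langle Q_ku^k,w^k\rangle=\|u^k\|\|w^k\|$; a reflection or the identity will do. The form of $Q_k$ is the restriction of some $S_{\nu^k}$, with $\{\nu^k\}$ bounded. Then (7) and (8) give $w^k=o(d_k)$, and hence $x^{k+1}-x^k/2=o(d_k)$. This also implies $d_k=O(\|x^k\|)$. □

*Remark 1* Under (2), the hypothesis on $K(\bar\lambda)$ holds whenever $\dim K(\bar\lambda)\le1$. It is also generic. Indeed, the tangent space to the manifold of symmetric forms of a given rank consists of the forms that vanish on the kernel. The hypothesis thus says that the reduced Hessian, as a function on $\Lambda(\bar x)$, is transversal to this manifold at $\bar\lambda$. Fix $F$ and $f'(\bar x)$. The reduced Hessian is a submersion as a function of $f''(\bar x)$. By parametric transversality [6], for almost every $f''(\bar x)$ the hypothesis holds at all multipliers.

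Neither SOSC nor the condition $\omega^k=0$ can be dropped from Theorem 2.

*Example 1* Let $f=0$ and $F(x)=(x_1x_2,\ 4x_1^4-35x_1^2x_2^2+4x_2^4)$. The only feasible point is $0$. From $x^0=(2,1)$ and $\lambda^0=0$, SQP gives $x^1=\frac25(1,2)$ and $\lambda^1=0$. By symmetry and homogeneity, every step has ratio $2/5$.

*Example 2* Let $n=l=1$ and $f(x)=F(x)=x^2/2$. Apply sSQP with $\sigma_k$ equal to the maximum norm of $(\frac{\partial L}{\partial x},F)$ at the current iterate, and put $\mu=1+\lambda$. If $\mu>0$, $x>0$ is small and $\mu^2=(\sqrt5-1)x/4$, then $\sigma=\mu x$. The step multiplies $x$ by $t=(3-\sqrt5)/2$ and $\mu$ by $1-t$. Since $(1-t)^2=t$, the relation between $\mu$ and $x$ persists, and every step has ratio $t<1/2$.

## 4 Basic and stabilized SQP for one quadratic constraint

By Remark 1, an example with ratio above 1/2 needs at least two variables. We use the problem

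$$
\text{minimize } \tfrac12\|x\|^2+P(x)+g(\|x\|)\quad\text{subject to } \tfrac12\|x\|^2=0,\qquad x\in\mathbf R^2, \tag{10}
$$

where $P$ is a homogeneous polynomial of degree 6 and $g$ is of higher order. The solution is $\bar x=0$, and the objective is strongly convex near it. We have $\Lambda(0)=\mathbf R$, SOSC holds for every $\lambda>-1$, and $-1$ is the only critical multiplier.

If $P=0$ and $g=0$, SQP halves both $x$ and $1+\lambda$. We shall choose $P$ so that the iterates alternate between two directions instead.

### 4.1 The iteration in polar coordinates

As in [4,5,12], we separate the length of the error from its direction. Write $x=r(\cos\varphi,\sin\varphi)$, and take

$$
P(x)=r^6p(\varphi),\qquad p(\varphi)=q(\cos2\varphi),
$$

where $q$ is a polynomial of degree at most 3. Then $P$ is a homogeneous polynomial, even in $x_2$. Given a continuous nondecreasing function $\varepsilon$ on $[0,\infty)$ with $\varepsilon(0)=0$, define

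$$
G(r)=2\int_0^rt^3\varepsilon(t)\,dt,\qquad g(r)=\int_0^rtG(t)\,dt. \tag{11}
$$

Set

$$
m=\frac{1+\lambda+G(r)}{r^4},\qquad z=(\varphi,m),\qquad h=m+6p+p''.
$$

In the orthonormal frame of radial and angular directions,

$$
\frac{\partial L}{\partial x}=r^5\begin{pmatrix}m+6p\\ p'\end{pmatrix},\qquad
\frac{\partial^2L}{\partial x^2}=r^4\begin{pmatrix}m+30p+2\varepsilon(r)&5p'\\ 5p'&h\end{pmatrix}.
$$

Write the step as $\xi=r(-\alpha,\tau)$ in this frame and $\eta=r^4\beta$, and put $s=\sigma r^2$. The sSQP equations become

$$
\begin{aligned}
m+6p-\alpha(m+30p+2\varepsilon)+5p'\tau+\beta&=0,\\
(1-5\alpha)p'+h\tau&=0,\\
\tfrac12-\alpha-s\beta&=0.
\end{aligned} \tag{12}
$$

Regard $s$ and $\varepsilon$ as independent parameters. For $s=0$ and $h\ne0$, this linear system is nonsingular, and

$$
\alpha=\frac12,\qquad \tau=\frac{3p'}{2h},\qquad m+\beta=\frac m2+9p+\varepsilon-5p'\tau. \tag{13}
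$$

Near any such point, its solution is unique and smooth in $(z,s,\varepsilon)$. Define

$$
R(z,s,\varepsilon)=(1-\alpha)^2+\tau^2,\qquad
T(z,s,\varepsilon)=\Big(-\varphi-\arctan\frac{\tau}{1-\alpha},\ \frac{m+\beta}{R^2}\Big).
$$

The iteration commutes with the reflection $x_2\mapsto-x_2$. Set $z^k=((-1)^k\varphi_k,m_k)$, $s_k=\sigma_kr_k^2$, $\varepsilon_k=\varepsilon(r_k)$ and $e=(0,1)$. Then

$$
r_{k+1}=r_k\sqrt{R(z^k,s_k,\varepsilon_k)},\qquad
z^{k+1}=T(z^k,s_k,\varepsilon_k)+\frac{G(r_{k+1})-G(r_k)}{r_{k+1}^4}\,e. \tag{14}
$$

**Lemma 1** *For every $\rho>1/2$ there exist $q$ and $\bar z$ such that, at $(\bar z,0,0)$, we have $h=1$, $R=\rho^2$ and $T=\bar z$, and the matrix $N=\partial T/\partial z$ satisfies $N^2=0$.*

*Proof* Put $R=\rho^2$, $\tau=\sqrt{R-1/4}$ and $\bar\varphi=-\frac12\arctan2\tau$. The derivative of $\cos2\varphi$ is nonzero at $\bar\varphi$. Hence the values of $p,p',p'',p'''$ there can be prescribed arbitrarily by the choice of $q$.

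Let $m$ and $A$ be real parameters, and set $\bar z=(\bar\varphi,m)$. At $\bar\varphi$, prescribe

$$
p=\frac19\Big(m\Big(R^2-\frac12\Big)+\frac{10\tau^2}{3}\Big),\qquad p'=\frac{2\tau}{3},
$$

$$
p''=1-m-6p=1-\frac{20\tau^2}{9}-\frac23(1+R^2)m,
$$

and determine $p'''$ from $\frac32p''-\tau(6p'+p''')=A$. Then $h=1$, formula (13) reproduces the chosen $\tau$, and $T(\bar z,0,0)=\bar z$.

Set $D=10/(3R^2)+4m/R$. Differentiating (13) at $\bar z$, we obtain

$$
d\tau=A\,d\varphi-\tau\,dm,\qquad dT_1=-d\varphi-\frac{d\tau}{2R},\qquad
dT_2=\frac{dm/2+\tau(6-5p'')\,d\varphi}{R^2}-\tau D\,d\tau. \tag{15}
$$

Consequently,

$$
\begin{aligned}
\operatorname{tr}N&=-1-\frac{A}{2R}+\frac1{2R^2}+\tau^2D,\\
\det N&=-\frac1{2R^2}-\tau^2D-\frac{A}{4R^3}-\frac{\tau^2(6-5p'')}{2R^3}.
\end{aligned}
$$

Both expressions are affine in $(A,m)$. The coefficients of $(A,m)$ have signs $(-,+)$ in the first and $(-,-)$ in the second. The system $\operatorname{tr}N=\det N=0$ is therefore nonsingular, and its solution gives $N^2=0$. □

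For instance, $\rho=1$ gives $\bar z=(-\pi/6,-15/14)$ and $A=-17/7$.

### 4.2 Linear convergence with a prescribed ratio

Fix a norm $|\cdot|$ on the $z$-plane in which the nilpotent matrix $N$ has norm at most $1/4$. The sets of starting points below have the form

$$
U=\{(x,\lambda)\mid 0<r<\bar r,\ |z-\bar z|<\delta\}. \tag{16}
$$

They are open and have $(0,-1)$ in their closure.

**Theorem 3** *For every $\rho\in(1/2,1)$ there exists $P$ such that problem (10) with $g=0$ has the following property. For each $\bar\sigma\ge0$ there is a set $U$ of the form (16) such that, for any starting point in $U$ and any $\sigma_k\in[0,\bar\sigma]$, the sSQP iterates are uniquely defined, converge to $(0,-1)$, and satisfy $\|x^{k+1}\|/\|x^k\|\to\rho$.*

*Proof* Take $P$ from Lemma 1. There exist $\delta,C>0$ such that, for $|z-\bar z|\le\delta$ and $0\le s\le\delta$, system (12) with $\varepsilon=0$ is nonsingular and

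$$
|T(z,s,0)-\bar z|\le\tfrac12|z-\bar z|+Cs,\qquad \sqrt{R(z,s,0)}\le\frac{1+\rho}{2}.
$$

Choose $\bar r$ with $\bar\sigma\bar r^2\le\min\{\delta,\delta/(2C)\}$. By (14), the iterates stay in $U$ and $r_k\to0$. Hence $s_k\to0$ and $z^k\to\bar z$. It follows that $r_{k+1}/r_k\to\rho$ and $1+\lambda^k=r_k^4m_k\to0$. □

### 4.3 Arbitrarily slow convergence

For $\rho=1$ and $g=0$, Lemma 1 produces a cycle of period two at every radius. The term $g$ makes the iterates drift along this family of cycles toward the solution.

**Theorem 4** *Let $P$ be given by Lemma 1 with $\rho=1$. Let $g$ be given by (11), with $\varepsilon(r)>0$ for $r>0$. For each $\bar\sigma\ge0$ there is a set $U$ of the form (16) such that, for any starting point in $U$ and any $\sigma_k\in[0,\bar\sigma]$, the sSQP iterates for (10) are uniquely defined and converge to $(0,-1)$. Moreover, $\|x^{k+1}\|/\|x^k\|\to1$, and*

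$$
\varepsilon(32\|x^k\|)>\frac1{3k}\quad\text{for all large }k. \tag{17}
$$

*In particular:*

(a) *For each integer $j\ge1$, the choice $g(r)=r^{2j+6}$ gives a polynomial objective for which $\|x^k\|\ge ck^{-1/(2j)}$ for some $c>0$ and all large $k$.*

(b) *For each sequence $a_k\to0$, there is a choice of $g$ giving a $C^\infty$ objective for which $\|x^k\|>a_k$ for all large $k$.*

*Proof* Set $y^k=z^k-\bar z$. We first derive estimates for steps at which $|y^k|,s_k,\varepsilon_k\le\delta$, with $\delta$ small. The constants in these estimates depend only on $P$ and on the chosen norm.

At $(\bar z,0,0)$ we have $m+\beta=mR^2=m$, so $\beta=0$. The same $(\alpha,\tau,\beta)$ then solves (12) at $(\bar z,s,0)$ for every small $s$. Thus

$$
T(\bar z,s,0)=\bar z,\qquad R(\bar z,s,0)=1. \tag{18}
$$

Also, by (13), $\partial T/\partial\varepsilon=e$ and $\partial R/\partial\varepsilon=0$ at $(\bar z,0,0)$.

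Define

$$
\pi_k=\varepsilon_k+\frac{G(r_{k+1})-G(r_k)}{r_{k+1}^4}.
$$

The function $G$ is convex, so

$$
G'(r_k)(r_{k+1}-r_k)\le G(r_{k+1})-G(r_k)\le G'(r_{k+1})(r_{k+1}-r_k).
$$

Since $G'(r)=2r^3\varepsilon(r)$ and $r_{k+1}/r_k=1+O(\delta)$, for small $\delta$ we get

$$
\tfrac12\le\frac{r_{k+1}}{r_k}\le2,\qquad \tfrac12\varepsilon(r_k)\le\pi_k\le2\varepsilon(2r_k). \tag{19}
$$

Let $\ell$ be the derivative of $\frac12\log R$ with respect to $z$ at $(\bar z,0,0)$; that is, $\ell=\tau\,d\tau$. Expanding (14) about $(\bar z,s_k,0)$ and using (18) and (19), we find

$$
\begin{aligned}
y^{k+1}&=Ny^k+\pi_ke+O(\delta(|y^k|+\pi_k)),\\
\log(r_{k+1}/r_k)&=\ell(y^k)+O(\delta(|y^k|+\pi_k)).
\end{aligned} \tag{20}
$$

In particular, for small $\delta$ and some constant $C$,

$$
|y^{k+1}|\le\tfrac12|y^k|+C\pi_k. \tag{21}
$$

To find the sign of the drift, let $v=(I-N)^{-1}e=(I+N)e$. By (15), $v_1=\tau/2$. The first component of $(I-N)v=e$ reads $2v_1+d\tau(v)/2=0$. Hence $\ell(v)=-2\tau^2=-3/2$.

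Put $V_k=\log r_k+\ell((I-N)^{-1}y^k)$. Then (20) gives

$$
V_{k+1}-V_k=-\tfrac32\pi_k+O(\delta(|y^k|+\pi_k)).
$$

Sum this over the steps $i,\dots,k-1$, assuming that each of them satisfies the smallness conditions and that $|y^k|\le\delta$. By (21), $\sum_{j=i}^{k-1}|y^j|\le2\delta+2C\sum_{j=i}^{k-1}\pi_j$. Therefore

$$
\log\frac{r_i}{r_k}=\Big(\frac32+O(\delta)\Big)\sum_{j=i}^{k-1}\pi_j+O(\delta).
$$

We now fix $\delta$ so small that the preceding estimates hold and

$$
\sum_{j=i}^{k-1}\pi_j-\log2\ \le\ \log\frac{r_i}{r_k}\ \le\ 2\sum_{j=i}^{k-1}\pi_j+\log2. \tag{22}
$$

Choose $\bar r$ with $4\bar\sigma\bar r^2\le\delta$ and $\varepsilon(4\bar r)\le\min\{\delta,\delta/(4C)\}$, and start in $U$. Suppose that $|y^j|\le\delta$ and $r_j\le2\bar r$ for all $j<k$. Then the smallness conditions hold at these steps, and (19) and (21) give $|y^k|\le\delta$. Next, (22) with $i=0$ gives $r_k\le2\bar r$. By induction, the whole trajectory is defined, and (19)–(22) hold along it.

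By (22), $r_k\le2r_i$ whenever $k\ge i$. If $r_k\not\to0$, it follows that $\inf_kr_k>0$. Then $\sum_k\pi_k=\infty$ by (19), contradicting the left inequality in (22). Hence $r_k\to0$ and $\pi_k\to0$, and $y^k\to0$ by (21). Consequently, $r_{k+1}/r_k\to1$ and $1+\lambda^k=r_k^4m_k-G(r_k)\to0$.

Let $k$ be so large that $8r_k\le r_0$, and let $i<k$ be the last index with $r_i\ge8r_k$. By (19), for $i\le j<k$ we have $r_j\le16r_k$ and $\pi_j\le2\varepsilon(32r_k)$. The right inequality in (22) gives

$$
\log8\le4k\,\varepsilon(32r_k)+\log2.
$$

Since $(\log4)/4>1/3$, this proves (17).

In (a), $\varepsilon(r)$ is a positive multiple of $r^{2j}$, so the assertion follows from (17).

In (b), we may replace $\{a_k\}$ by a positive nonincreasing majorant tending to zero. Let $\chi(t)=\exp(-1/t)$ for $t>0$ and $\chi(t)=0$ otherwise, and set

$$
\varepsilon(r)=\sum_{i=1}^\infty4^{-i}\chi(r-32a_i).
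$$

This function is $C^\infty$, nondecreasing, positive for $r>0$, and zero for $r\le0$. All derivatives of $g$ therefore vanish at $0$, and $g(\|x\|)$ is $C^\infty$. Finally,

$$
\varepsilon(32a_k)\le\sum_{i>k}4^{-i}\le\frac1{3k},
$$

so (17) implies $r_k>a_k$. □

*Remark 2* In Theorems 3 and 4, the set $U$ depends on the stabilization only through $\bar\sigma$. The parameters may thus be chosen adaptively by any rule with values in $[0,\bar\sigma]$. Moreover, for small $\delta$ the steps are the unique global minimizers of their subproblems. For SQP, the Hessian on the null space of the linearized constraint is $r^4h>0$. For sSQP, eliminating the dual variable adds $r^4/s$ to the radial entry of the Hessian, which makes it positive definite.

## 5 Sublinear convergence from almost every starting point

The sets (16) are thin, since $1+\lambda=O(\|x\|^4)$ on them. We now give a problem on which almost every trajectory is slow. It has as many constraints as variables, so the primal assertion also covers the LCL and quasi-Newton methods.

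Let $n=l=7$, fix $c\ge0$, and set $f=-\frac c2\|F\|^2$, where

$$
\begin{gathered}
F_1=x_1^2,\qquad F_2=x_2^4,\qquad F_3=x_2x_3,\qquad F_4=x_1x_4-x_3,\\
F_5=x_4^2x_5+9x_4^3x_6,\qquad F_6=x_4^3x_5+10x_4^4x_6,\qquad F_7=\|x\|^2.
\end{gathered} \tag{23}
$$

The only feasible point is $\bar x=0$. We have $\ker F'(0)=\{\xi\mid\xi_3=0\}$ and $\Lambda(0)=\{\lambda\mid\lambda_4=0\}$. The multiplier $0$ is critical, and $(0,\dots,0,1)$ satisfies SOSC.

The first four constraints make $x_4^k$ behave like $k2^{-k}$. The next two convert the factor $k$ into a slowly damped oscillation of $x_6^k$, and the last one supplies SOSC.

**Theorem 5** *For problem (1), (23), the following holds for almost every $x^0\in\mathbf R^7$.*

(a) *Equation (4) with $\omega^k=0$ uniquely determines $\{x^k\}$, and $k^6\|x^k\|$ has a finite positive limit. This applies to SQP, to LCL methods with any penalty parameters, and to quasi-Newton SQP with any matrices $H_k$.*

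(b) *For every $\lambda^0\in\mathbf R^7$, the dual sequence of the LCL method with $c_k\equiv c$ converges to the critical multiplier $0$. If $c=0$, the same holds for SQP.*

*Proof* (a) The Jacobian is block lower triangular, with determinant $16x_1^2x_2^4x_4^6x_7$. Assume that $x_1^0x_2^0x_3^0\ne0$ and that $\kappa=2x_1^0x_4^0/x_3^0$ is not an integer. The first four rows of (4) give

$$
x_1^k=2^{-k}x_1^0,\quad x_2^k=(3/4)^kx_2^0,\quad x_3^k=4^{-k}x_3^0,\quad
t_k:=x_4^k=\frac{x_3^0}{2x_1^0}\,2^{-k}(k+\kappa).
$$

Set

$$
b_k=1-\frac{t_{k+1}}{t_k}=\frac12-\frac1{2(k+\kappa)}\notin\{0,1\},\qquad v_k=x_6^k,\qquad w_k=\frac{x_5^k}{t_k}.
$$

Rows 5 and 6, divided by $t_k^3$ and $t_k^4$, read

$$
\begin{aligned}
(1-b_k)w_{k+1}-2b_kw_k+9(v_{k+1}-3b_kv_k)&=0,\\
(1-b_k)w_{k+1}-3b_kw_k+10(v_{k+1}-4b_kv_k)&=0.
\end{aligned}
$$

Equivalently,

$$
\begin{pmatrix}v_{k+1}\\ w_{k+1}\end{pmatrix}=M(b_k)\begin{pmatrix}v_k\\ w_k\end{pmatrix},\qquad
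M(b)=b\begin{pmatrix}13&1\\ -90/(1-b)&-7/(1-b)\end{pmatrix}.
$$

The matrices $M(b_k)$ are nonsingular. The characteristic polynomial of $M(b)$ is

$$
\mu^2-\Big(13b-\frac{7b}{1-b}\Big)\mu-\frac{b^2}{1-b}.
$$

At $b=1/2$ its roots are $-1$ and $1/2$, and an eigenvector for $-1$ is $(1,-15)$. At $(\mu,b)=(-1,1/2)$, its partial derivatives in $\mu$ and $b$ are $-3/2$ and $-18$. Hence $M(b_k)$ has eigenvalues

$$
\alpha_k=-1+6/k+O(k^{-2}),\qquad \beta_k=1/2+O(1/k).
$$

Let $W(b)$ be a smooth matrix of eigenvectors of $M(b)$ near $b=1/2$. Since $b_{k+1}-b_k=O(k^{-2})$,

$$
W(b_{k+1})^{-1}M(b_k)W(b_k)=\operatorname{diag}(\alpha_k,\beta_k)+O(k^{-2}). \tag{24}
$$

Theorem 1 now yields

$$
(v_k,w_k)=(-1)^kk^{-6}\big(\Gamma\cdot(1,-15)+o(1)\big),
$$

where, for fixed $\kappa$, the scalar $\Gamma$ is a nonzero linear functional of $(v_0,w_0)$. Assume that $\Gamma\ne0$.

The last row of (4) is

$$
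x_7^{k+1}=\frac{x_7^k}{2}+\frac{D_k}{x_7^k},\qquad
D_k=\sum_{i=1}^6x_i^k\Big(\frac{x_i^k}{2}-x_i^{k+1}\Big)=\Big(\frac32+o(1)\Big)v_k^2.
$$

The estimate for $D_k$ holds because the first five coordinates decay geometrically and $v_{k+1}/v_k\to-1$. Each map $t\mapsto t/2+D_k/t$ is at most two-to-one, so only countably many values of $x_7^0$ lead to some $x_7^k=0$. We exclude these as well. By Fubini's theorem, all the exclusions together form a null set.

For large $k$ we have $D_k>0$, so $x_7^k$ has constant sign. The ratio $u_k=|x_7^k/v_k|$ satisfies

$$
u_{k+1}=(1+o(1))\psi(u_k),\qquad \psi(u)=\frac u2+\frac3{2u}\ge\sqrt3 .
$$

Thus $u_k\ge3/2$ eventually. Since $|\psi'|\le1/2$ on $[3/2,\infty)$ and $\psi(\sqrt3)=\sqrt3$, we have

$$
|u_{k+1}-\sqrt3|\le(1/2+o(1))|u_k-\sqrt3|+o(1).
$$

Hence $u_k\to\sqrt3$. It follows that $k^6\|x^k\|\to2|\Gamma|$ and $x_7^{k+1}/x_7^k\to1$.

(b) In both cases the dual update is

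$$
(F'(x^k))^{\rm T}\lambda^{k+1}=E_k^{\rm T}\lambda^k, \tag{25}
$$

where $E_k=-F''(x^k)[\xi^k]$ for SQP and $E_k=F'(x^k)-F'(x^{k+1})$ for the LCL method. We solve (25) from the last equation upward.

The last equation is $\lambda_7^{k+1}=(1-x_7^{k+1}/x_7^k)\lambda_7^k$. Thus $\lambda_7^k$ decays faster than every geometric sequence. Below we divide only by quantities that decay at most geometrically, so the terms containing $\lambda_7$ keep this property. We denote all such terms by $\varrho_k$.

Put $Y_k=\lambda_5^k/t_k$ and $Z_k=\lambda_6^k$. The fifth and sixth equations become

$$
\begin{aligned}
(1-b_k)Y_{k+1}+Z_{k+1}&=\gamma_2Y_k+\gamma_3Z_k+\varrho_k,\\
9(1-b_k)Y_{k+1}+10Z_{k+1}&=9\gamma_3Y_k+10\gamma_4Z_k+\varrho_k,
\end{aligned}
$$

with $\gamma_j=jb_k$ for SQP and $\gamma_j=1-(1-b_k)^j$ for the LCL method.

For SQP, the matrix acting on $(Z_k,9Y_k)$ is again $M(b_k)$. In the coordinates of (24), its norm is at most $1-5/k$ for large $k$. For the LCL method, the matrices acting on $(Y_k,Z_k)$ converge to

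$$
\begin{pmatrix}-3/4&-5/4\\ 9/8&3/2\end{pmatrix},
$$

whose eigenvalues have modulus $\sqrt{9/32}<1$. In either case $(Y_k,Z_k)\to0$, so $\lambda_5^k=o(|t_k|)$ and $\lambda_6^k\to0$.

Since $x_5^k=O(|t_k|)$ and $x_6^k=O(1)$, the entries $(5,4)$ of $F'(x^k)$ and $E_k$ are $O(t_k^2)$, and the entries $(6,4)$ are $O(|t_k|^3)$. The fourth equation therefore gives

$$
\lambda_4^{k+1}=\tfrac12\lambda_4^k+O(k^34^{-k}),\qquad\text{so}\quad\lambda_4^k=O(2^{-k}).
$$

The third gives

$$
\lambda_3^{k+1}=\tfrac14\lambda_3^k+\lambda_4^{k+1}/x_2^k+\varrho_k,\qquad\text{so}\quad\lambda_3^k=O((2/3)^k).
$$

Finally, the second and first equations give

$$
\lambda_2^{k+1}=a\lambda_2^k+O((32/81)^k),\qquad \lambda_1^{k+1}=\tfrac12\lambda_1^k+O(k2^{-k}),
$$

with $a=3/4$ for SQP and $a=37/64$ for the LCL method. Hence $\lambda^k\to0$. □

*Remark 3* The constraints (23) satisfy the global error bound $\|x-\bar x\|\le\|F(x)\|^{1/2}$, so the sublinear rate is not caused by a flat residual. For quasi-Newton SQP, Theorem 5 makes no assertion about the dual sequence, which depends on the matrices $H_k$. The theorem does not cover sSQP with $\sigma_k>0$.
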